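\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vm}{\bm{m}}
\newcommand{\vd}{\bm{d}}
\newcommand{\mY}{\bm{Y}}

\begin{document}

\title{\Large\bf Large deviations in the spiked Wigner model:\\
A replica formula for the tails of the free entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

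\vspace{-.5in}
\begin{abstract}
We study the log-likelihood ratio, or free entropy, of the rank-one spiked Wigner model. Its typical value is known to be given by the replica-symmetric formula. We determine the exponential rate at which it deviates from this value, for every bounded prior, every signal-to-noise ratio, and every level above its typical value under the null. This yields the optimal error exponents for detecting the spike. We also compute the R\'enyi divergences of all positive orders between the planted and null models. The rate of the upper tail is a min-max formula in two scalar variables. It is not convex in general, so it is not the Legendre transform of the moments. The proof uses a Franz--Parisi potential with several planted replicas, and a lower bound on the likelihood ratio by a TAP free entropy.
\end{abstract}

\section{Introduction}

How reliably can a low-rank signal be detected in a noisy matrix? The simplest setting for this question is the \emph{spiked Wigner model}
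\begin{equation}\label{model}
\mY=\sqrt{\frac{\lambda}{N}}\,\vx^*\vx^{*\top}+\bm W .
\end{equation}
Here $\lambda>0$, and $\bm W$ is symmetric with independent entries $W_{ij}\sim\mathcal N(0,1)$ for $i<j$ and $W_{ii}\sim\mathcal N(0,2)$. The coordinates of $\vx^*\in\R^N$ are i.i.d.\ from a prior $P$ which has bounded support and is not a point mass. After rescaling $\lambda$, we may assume that the largest modulus in the support of $P$ is $1$. Let $\P_\lambda$ be the law of $\mY$ and $\P_0$ that of $\bm W$. Their likelihood ratio, which is also the normalizing constant of the posterior, is\footnote{For any positive variance on the diagonal, discarding the diagonal changes $\log L$ by $O(1+N^{-1/2}\sum_i|Y_{ii}|)$. This is negligible at exponential scale, so our results do not depend on that variance.}
\begin{equation}\label{L}
L:=\frac{\rmd\P_\lambda}{\rmd\P_0}(\mY)=\int e^{H(\vx)-\frac{\lambda}{4N}\|\vx\|^4}\rmd P^{\otimes N}(\vx),
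\qquad H(\vx):=\frac12\sqrt{\frac\lambda N}\,\vx^\top\mY\vx .
\end{equation}
For $r\ge0$ and $z\sim\mathcal N(0,1)$, put
\[
\ell_r(y):=\log\int e^{yx-rx^2/2}\rmd P(x),\qquad
\psi(r):=\E\big[e^{\ell_r(\sqrt rz)}\ell_r(\sqrt rz)\big].
\]
The replica-symmetric ($\RS$) formula, which is the main theorem of~\cite{EK18}, states that
\begin{equation}\label{RS}
\lim_{N\to\infty}\frac1N\E_{\P_\lambda}\log L=\phi_{\RS}:=\max_{q\in[0,1]}F_1(q),
\qquad F_1(q):=\psi(\lambda q)-\frac{\lambda q^2}{4}.
\end{equation}
Thus $\frac1N\log L$ is typically close to $\phi_\RS\ge 0$ under $\P_\lambda$. Under $\P_0$ it is typically close to $f_0:=\lim\frac1N\E_{\P_0}\log L\le0$. An optimal test compares $\log L$ to a threshold $Nf$, so its errors depend on the tails of $\log L$, which~\eqref{RS} does not describe. Our purpose is to compute these tails.

We need a deformation of the $\RS$ potential. For $\alpha>0$ and $q\in[0,1]$, let
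\[
\Lambda(\alpha,q):=\log\E e^{\alpha\ell_{\lambda q}(\sqrt{\lambda q}z)}-\frac{\alpha(\alpha-1)\lambda q^2}{4},
\qquad F_\alpha(q):=\frac{\Lambda(\alpha,q)}{\alpha-1}\quad(\alpha\neq1).
\]
Note that $F_\alpha(q)\to F_1(q)$ as $\alpha\to1$. For $\alpha<1$ we must also allow the overlap $q$ to be random. Given a step function $\zeta:[0,1]\to(0,\infty)$, let $u_\zeta(p,y)$ solve
\begin{equation}\label{PDE}
\partial_pu+\frac\lambda2\big(\partial_y^2u+\zeta(p)(\partial_yu)^2\big)=0,\qquad u(1,\cdot)=\ell_\lambda .
\end{equation}
Explicitly, $e^{cu(p,y)}=\E e^{cu(p',\,y+\sqrt{\lambda(p'-p)}z)}$ if $\zeta=c$ on $[p,p')$. Define the Parisi functional
\[
\cP(\zeta):=u_\zeta(0,0)-\frac\lambda2\int_0^1(\zeta(p)-1)\,p\,\rmd p .
\]
For $\alpha\ne1$ and finitely supported probability measures $\mu$ on $[0,1]$, we set
\[
\zeta_{\alpha,\mu}(p):=1+(\alpha-1)\mu((p,1]),\qquad
F_\alpha(\mu):=\frac{\alpha}{\alpha-1}\cP(\zeta_{\alpha,\mu}),\qquad
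\phi_\alpha:=\sup_\mu F_\alpha(\mu).
\]
One checks that $F_\alpha(\delta_q)=F_\alpha(q)$. Our first result extends~\eqref{RS} from the Kullback--Leibler divergence to the R\'enyi divergences $D_\alpha:=\frac1{\alpha-1}\log\E_{\P_0}L^\alpha$.

\begin{theorem}\label{thm:renyi}
For all $\lambda>0$ and all $\alpha>0$ with $\alpha\neq1$,
\[
\lim_{N\to\infty}\frac1ND_\alpha=\phi_\alpha .
\]
If $\alpha>1$ then $\phi_\alpha=\max_{q\in[0,1]}F_\alpha(q)$. Moreover, $\phi_\alpha\to\phi_\RS$ as $\alpha\to1$.
\end{theorem}

Since $D_\alpha$ increases with $\alpha$, this contains~\eqref{RS}. Our main result concerns the tails themselves. Define
\begin{equation}\label{rate}
I(f):=
\begin{cases}
\displaystyle\min_{q\in[0,1]}\ \sup_{\alpha>1}\ (\alpha-1)\big(f-F_\alpha(q)\big)&\text{if } f>\phi_\RS,\\[3mm]
\displaystyle\sup_{0<\alpha<1}\ (1-\alpha)(\phi_\alpha-f)&\text{if } f_0<f<\phi_\RS .
\end{cases}
\end{equation}

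\begin{theorem}\label{thm:tails}
For all $\lambda>0$,
\begin{align*}
\lim_{N\to\infty}\frac1N\log\P_\lambda(\log L\ge Nf)&=-I(f)\qquad\text{if } f>\phi_\RS,\\
\lim_{N\to\infty}\frac1N\log\P_\lambda(\log L\le Nf)&=-I(f)\qquad\text{if } f_0<f<\phi_\RS .
\end{align*}
In both cases $I(f)$ is finite and $\lim\frac1N\log\P_0(\log L\ge Nf)=-f-I(f)$.
\end{theorem}

By the Neyman--Pearson lemma, this gives the best trade-off between the two errors of a test. The test with threshold $Nf$ has size $e^{-N(f+I(f))+o(N)}$. The quantity $e^{-NI(f)+o(N)}$ is its probability of missing the spike when $f<\phi_\RS$, and is its power when $f>\phi_\RS$. In particular, if $\phi_\RS>0$, the smallest possible sum of the two errors decays with the Chernoff exponent $I(0)=\sup_{\alpha<1}(1-\alpha)\phi_\alpha$. We do not treat levels $f\le f_0$, where the size of the test is not exponentially small.

The order of the two optimizations in the first line of~\eqref{rate} matters. Exchanging them gives the Chernoff bound that follows from Theorem~\ref{thm:renyi}, which is convex in $f$. The true exponent need not even be continuous.

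\begin{corollary}\label{cor:jump}
Suppose that $\lambda$ is below the reconstruction threshold $\lambda_c:=\sup\{\lambda:\phi_\RS=0\}$. Then $-\lim\frac1N\log\P_0(\log L\ge Nf)$ vanishes for $f<0$, and is finite and bounded away from zero for $f>0$.
\end{corollary}

\section{Comment on earlier results}

Formula~\eqref{RS} was predicted in~\cite{LKZ15} and established in~\cite{KXZ16,BDM16,DAM17,LM19}. El Alaoui and Krzakala~\cite{EK18} gave a short proof based on the Franz--Parisi potential~\cite{FP95}. Finite-size corrections, and Gaussian fluctuations below $\lambda_c$, are obtained in~\cite{EKJ17}. These results concern typical values of $L$. Integer moments of $L$ reduce to Laplace integrals, and the second one is a standard tool for proving contiguity~\cite{PWBM18}.

The closest work comes from spin glasses. For a prior on $\{\pm1\}$, the ratio $L$ is under $\P_0$ a constant multiple of the Sherrington--Kirkpatrick (SK) partition function. In that case Talagrand~\cite{Tal07} computed all positive moments, which is the limit in Theorem~\ref{thm:renyi}; see also~\cite{Pan07}, and~\cite{PR08} for the physics predictions. Fractional moments have recently been used to study upper deviations of the SK free energy~\cite{Pei26} and of ground-state energies~\cite{CGK26}. However, moments determine a rate function only where it agrees with its convex envelope. Corollary~\ref{cor:jump} shows that this is not enough even for the SK model at high temperature. To our knowledge, Theorem~\ref{thm:renyi} is new for general priors, and the formula for the entire upper tail is new also for $\pm1$ spins.

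Our proof has three parts. For $\alpha<1$ we adapt the standard proof of the Parisi formula~\cite{Gue03,ASS03,Pan13a,Pan13b}. (For general spins see~\cite{Pan18}, and~\cite{Che23} for the simplification brought by the quartic term in~\eqref{L}.) The other two parts concern the upper tail and contain the new ideas.

To bound the upper tail from above, we use Ramsey's theorem to assign an overlap $q$ to every matrix $\mY$. We then bound all moments of $L$ on the event that this overlap is $q$, by running the argument of~\cite{EK18} with several planted replicas. The order $\alpha$ can therefore be chosen after $q$, and this produces the min-max formula.

For the matching lower bound, tilting by $L^\alpha$ fails because it may select the wrong overlap. We tilt instead by a fractional power of an auxiliary partition function, whose spins are averages of many replicas. This creates a large value of a TAP free entropy, and we show that $\log L$ is at least as large. The idea of bounding the free energy from below uniformly over magnetizations is due to Subag~\cite{Sub18} and Chen, Panchenko and Subag~\cite{CPS23}. Each of these two steps needs a stability condition. Both conditions follow from the optimality of $q$ in~\eqref{rate}, through the convexity of $\cP$ discovered by Auffinger and Chen~\cite{AC15}.

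\section{Proof of Theorem~\ref{thm:renyi}}

Unless we say otherwise, $\mY$ is drawn from $\P_0$. The letter $K$ stands for constants independent of $N$. Brackets $\langle\cdot\rangle$ average over independent replicas $\vx^{(1)},\vx^{(2)},\dots$ from the Gibbs measure under discussion, and $R_{l,l'}:=\vx^{(l)}\cdot\vx^{(l')}/N$. The field $H$ is centered Gaussian with covariance $\lambda NR_{1,2}^2/2$.

All our comparisons come from Kahane's interpolation~\cite{Kah85}. Let $\xi_0,\xi_1$ be independent centered Gaussian fields with bounded covariances $C_0,C_1$, and let $w$ be a finite measure. Put $\xi_t=\sqrt t\,\xi_1+\sqrt{1-t}\,\xi_0$ and $Z_t=\int e^{\xi_t-\E\xi_t^2/2}\rmd w$. Integration by parts gives
\begin{equation}\label{kahane}
\frac{\rmd}{\rmd t}\E Z_t^\alpha=\frac{\alpha(\alpha-1)}2\E\big[Z_t^\alpha\langle C_1-C_0\rangle\big],
\qquad
\frac{\rmd}{\rmd t}\E\log Z_t=-\frac12\E\langle C_1-C_0\rangle,
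\end{equation}
where the covariances are evaluated at two replicas. A first consequence, which we call \emph{stability}, is that changing the covariance or the log-density of $w$ uniformly by at most $\epsilon$ changes $\log\E Z^\alpha$ by $O(\epsilon)$. Next, take $C_1=\lambda N(R_{1,2}^2+q^2)/2$ and $C_0=\lambda NqR_{1,2}$, so that $C_1\ge C_0$. With $\bm z$ a standard Gaussian vector, we get for every $w$ on $[-1,1]^N$ and $0<\alpha\le1$,
\begin{equation}\label{guerra}
\E\Big(\int e^{H(\vx)-\frac{\lambda}{4N}\|\vx\|^4}\rmd w\Big)^\alpha
\le e^{-\alpha(\alpha-1)\lambda Nq^2/4}\,
\E\Big(\int e^{\sqrt{\lambda q}\,\bm z\cdot\vx-\frac{\lambda q}2\|\vx\|^2}\rmd w\Big)^\alpha .
\end{equation}
The inequality is reversed for $\alpha\ge1$.

We also need the first variation of $\cP$. By its explicit form, $u=u_\zeta$ is convex and $1$-Lipschitz in $y$, with bounded higher derivatives. With $B$ a Brownian motion, let
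\begin{gather*}
\rmd X_p=\lambda\zeta(p)M_p\,\rmd p+\sqrt\lambda\,\rmd B_p,\qquad X_0=0,\qquad M_p:=\partial_yu(p,X_p),\\
\Gamma_\zeta(p):=\E M_p^2,\qquad A_\zeta(p):=\frac\lambda2\int_0^p(\Gamma_\zeta(s)-s)\,\rmd s .
\end{gather*}
On an interval where $\zeta=c$, the process $X$ is the Doob transform of $\sqrt\lambda B$ by $e^{cu}$. By It\^o's formula and~\eqref{PDE},
\begin{equation}\label{ito}
\rmd M_p=\sqrt\lambda\,\partial_y^2u\,\rmd B_p,\qquad
\rmd\big(\partial^2_yu(p,X_p)\big)=-\lambda\zeta\,(\partial_y^2u)^2\rmd p+\sqrt\lambda\,\partial_y^3u\,\rmd B_p .
\end{equation}

\begin{lemma}\label{lem:tangent}
For step functions $\zeta,\zeta':[0,1]\to(0,c]$, there is $K$ depending only on $\lambda$ and $c$ such that
\[
0\le\cP(\zeta')-\cP(\zeta)-\int_0^1(\zeta'-\zeta)\,\rmd A_\zeta\le K\|\zeta'-\zeta\|_{L^1}^{3/2}.
\]
\end{lemma}

In particular $\cP$ is convex. For $\alpha>1$ the map $\mu\mapsto F_\alpha(\mu)$ is then convex, so its supremum is attained at a point mass. Taking $\zeta\equiv1$, for which $\cP(\zeta)=0$, gives $F_\alpha(\mu)=\int A_1\rmd\mu+O(|\alpha-1|^{1/2})$ uniformly in $\mu$. The case $\mu=\delta_q$ identifies $A_1=F_1$, and hence $\phi_\alpha\to\phi_\RS$. It remains to compute the limit of $D_\alpha/N$.

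\subsection{The lower bound}

For $\alpha>1$, the reversed inequality~\eqref{guerra} with $w=P^{\otimes N}$ reads $D_\alpha\ge NF_\alpha(q)$.

Let $\alpha<1$, and let $\mu$ have atoms $q_1<\dots<q_k$. Put $\zeta=\zeta_{\alpha,\mu}$, $q_0=0$, $\zeta_0=\alpha$, and $\zeta_j=\zeta(q_j)$ for $1\le j<k$. Let $(v_\beta)_{\beta\in\mathbb N^k}$ be the weights of the Ruelle cascade with parameters $\zeta_0<\dots<\zeta_{k-1}$. Two leaves whose paths share $j$ edges have overlap $q_{\beta,\beta'}:=q_j$. We use the basic property of these weights~\cite[Chapter~2]{Pan13b}. Suppose the nodes carry independent marks, identically distributed at each depth, and $G_\beta$ is a fixed function of the marks on the path to $\beta$, with finite exponential moments. Then $\E\log\sum_\beta v_\beta e^{G_\beta}$ is computed by applying $G\mapsto\zeta_j^{-1}\log\E e^{\zeta_jG}$ for $j=k-1,\dots,0$, where $\E$ integrates the mark at depth $j+1$. For Gaussian fields $z_\beta$ and $g_\beta$ with covariances $\lambda q_{\beta,\beta'}$ and $\lambda q_{\beta,\beta'}^2/2$, this gives
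\begin{equation}\label{cascade}
\E\log\sum_\beta v_\beta e^{\ell_{\lambda q_k}(z_\beta)}=u_\zeta(0,0),\qquad
\E\log\sum_\beta v_\beta e^{g_\beta-\lambda q_k^2/4}=\frac\lambda2\int_0^1(\zeta-1)\,p\,\rmd p .
\end{equation}
Apply the second formula in~\eqref{kahane} to $w=v\otimes P^{\otimes N}$ and
\[
\xi_1(\beta,\vx)=H_{\beta_1}(\vx)+\sqrt Ng_\beta,\qquad \xi_0(\beta,\vx)=\sum_{i=1}^Nz_{\beta,i}x_i,
\]
where the $H_j$ and the $z_{\cdot,i}$ are independent copies of $H$ and $z$. Here $C_1-C_0=\frac{\lambda N}2\mathbf 1\{\beta_1=\beta_1'\}(R_{1,2}-q_{\beta,\beta'})^2\ge0$. Therefore
\[
\frac1\alpha\log\E L^\alpha+\frac{N\lambda}2\int_0^1(\zeta-1)\,p\,\rmd p\le Nu_\zeta(0,0),
\]
which is $D_\alpha\ge NF_\alpha(\mu)$.

\subsection{The upper bound}

For $\alpha>1$ we prove a bound at fixed overlap. For later use, we let each coordinate have its own prior $P_i$ on $[-1,1]$, and we write $\Lambda_i$ and $\psi_i$ for the corresponding functions.

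\begin{proposition}[Moments at fixed overlap]\label{prop:FP}
For every integer $k\ge2$ there are events $\cA_q$, $q\in\{0,\frac1k,\dots,1\}$, which cover the sample space and satisfy, for all $\alpha\in(1,k]$,
\[
\log\E\big[L^\alpha\mathbf 1_{\cA_q}\big]\le\sum_{i=1}^N\Lambda_i(\alpha,q)+\frac{3\lambda\alpha^2N}{k^2}+K_k .
\]
The constant $K_k$ depends only on $k$.
\end{proposition}

Summing over $q$ and letting $N\to\infty$, then $k\to\infty$, we get $\limsup D_\alpha/N\le\max_qF_\alpha(q)$. The next proposition covers the remaining orders and completes the proof of Theorem~\ref{thm:renyi}.

\begin{proposition}\label{prop:cavity}
For $0<\alpha<1$, we have $\liminf\frac1N\log\E L^\alpha\ge\alpha\inf_\mu\cP(\zeta_{\alpha,\mu})$.
\end{proposition}

\noindent\textbf{Remark:} Since $|\ell_r(y)|\le|y|+r/2$, the convergence $F_\alpha(q)\to F_1(q)$ is uniform in $q$ and in the prior. As $D_\KL\le D_\alpha$ for $\alpha>1$, Proposition~\ref{prop:FP} also gives, uniformly in $P_1,\dots,P_N$,
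\begin{equation}\label{KLbound}
D_\KL(\P_\lambda,\P_0)\le\max_{q\in[0,1]}\sum_{i=1}^N\Big(\psi_i(\lambda q)-\frac{\lambda q^2}4\Big)+o(N).
\end{equation}
By scaling, the same holds for priors on $[-2,2]$, with $q\in[0,4]$.

\begin{proof}[Proof of Proposition~\ref{prop:FP}]
Let $\epsilon=3/k$, and let $\mathcal B_n$ be the set of $n$-tuples with $|R_{l,l'}-q|\le\epsilon$ for all $l\ne l'$. Color a pair of configurations by an interval $[\frac jk,\frac{j+1}k]$ that contains their overlap. By Ramsey's theorem there is $k'$, depending only on $k$, such that any $k'$ configurations include $k$ whose pairs all have the same color. A Gram matrix is positive semidefinite, so the average overlap of these pairs is at least $-\frac1{k-1}\ge-\frac2k$. Thus $j\ge-3$, and the $k$-tuple lies in $\mathcal B_k$ for $q=\max(j,0)/k$. Apply this to $k'$ replicas from the posterior. A union bound shows that the events
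\[
\cA_q:=\big\{\langle\mathbf 1_{\mathcal B_k}\rangle\ge c_k\big\},\qquad c_k^{-1}:=(k+1)\binom{k'}k,
\]
cover the sample space.

Write $\alpha=n+s$ with $n$ an integer and $s\in(0,1]$, so that $1\le n\le k-1$. Given $\vx^{(1)},\dots,\vx^{(n)}$, let $L'$ be the integral~\eqref{L} restricted to those $\vx$ whose overlap with every $\vx^{(l)}$ is within $\epsilon$ of $q$. On $\cA_q$ we have
\[
c_k\le\langle\mathbf 1_{\mathcal B_{n+1}}\rangle=\langle\mathbf 1_{\mathcal B_n}L'/L\rangle\le\langle\mathbf 1_{\mathcal B_n}(L'/L)^s\rangle .
\]
Multiply by $L^\alpha$ and take expectations. By the Cameron--Martin formula,
\[
c_k\E\big[L^\alpha\mathbf 1_{\cA_q}\big]\le\int_{\mathcal B_n}e^{\frac{\lambda N}2\sum_{l<l'}R_{l,l'}^2}\;\E\big[(L'')^s\big]\,\prod_{l=1}^n\prod_{i=1}^N\rmd P_i(x_i^{(l)}),
\]
where $L''$ is obtained from $L'$ by adding $\frac\lambda{2N}\sum_l(\vx\cdot\vx^{(l)})^2$ to $H(\vx)$.

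Every overlap $R$ between two different replicas in this expression satisfies $R^2\le2qR-q^2+\epsilon^2$. We insert this bound and then drop all restrictions. Next we apply~\eqref{guerra} with exponent $s$ and $\rmd w=e^{\lambda q\sum_l\vx\cdot\vx^{(l)}}\prod_i\rmd P_i(x_i)$. Since $\binom n2+ns+\frac{s(s-1)}2=\frac{\alpha(\alpha-1)}2$, the constants collected along the way are at most
\[
\exp\Big(-\frac{\alpha(\alpha-1)\lambda Nq^2}4+\frac{\lambda N\alpha^2\epsilon^2}4\Big).
\]
The rest factorizes over coordinates. With $r=\lambda q$, the $i$-th factor is
\[
\int e^{r\sum_{l<l'}x^{(l)}x^{(l')}}\,\E\Big(\int e^{\sqrt rzx-\frac r2x^2+rx\sum_lx^{(l)}}\rmd P_i(x)\Big)^s\rmd P_i^{\otimes n}
=\E\Big(\int e^{\sqrt rzx-\frac r2x^2}\rmd P_i(x)\Big)^{n+s},
\]
again by the Cameron--Martin formula. This is the claimed bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
\emph{The cavity step.} Let $g_p$, $p\ge1$, be independent centered Gaussian fields with covariances $R_{1,2}^p$. Let $t=(t_p)_{p\ge0}$ be i.i.d.\ uniform on $[1,2]$. Add the perturbation
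\[
N^{-1/2}\,t_0\|\vx\|^2+N^{1/4}\sum_{p\ge1}2^{-p}t_pg_p(\vx)
\]
to the exponent in~\eqref{L}, and let $a_N(t)$ be the logarithm of the $\alpha$-th moment of the result, at fixed $t$. By stability, $a_N(t)=\log\E L^\alpha+O(\sqrt N)$. It therefore suffices to bound $\liminf\E_t(a_{N+1}-a_N)$ from below.

Let $Z$ be the perturbed partition function of $N$ spins with $\lambda$ replaced by $\lambda N/(N+1)$. With $\langle\cdot\rangle$ its Gibbs average, set $\nu(G):=\E[Z^\alpha\langle G\rangle]/\E Z^\alpha$. The covariances of $H$ in the systems of sizes $N+1$ and $N$ exceed the one in $Z$ by
\[
\lambda R_{1,2}\,x^{(1)}_{N+1}x^{(2)}_{N+1}+O(1/N)\qquad\text{and}\qquad\lambda R_{1,2}^2/2+O(1/N)
\]
respectively. The perturbations of sizes $N$ and $N+1$ differ by $O(N^{-1/2})$ in mean and covariance. By stability, uniformly in $t$,
\begin{equation}\label{increment}
a_{N+1}-a_N=\log\frac{\E[Z^\alpha U^\alpha]}{\E Z^\alpha}-\log\frac{\E[Z^\alpha V^\alpha]}{\E Z^\alpha}+o(1).
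\end{equation}
Here $U=\langle e^{\ell_{\lambda R_{1,1}}(z(\vx))}\rangle$ and $V=\langle e^{g(\vx)-\lambda R_{1,1}^2/4}\rangle$, where $z$ and $g$ are new Gaussian fields with covariances $\lambda R_{1,2}$ and $\lambda R_{1,2}^2/2$.

These terms depend continuously on the law of the overlaps. To see this, call \emph{array} a random positive semidefinite matrix $(S_{l,l'})_{l,l'\ge1}$ with unit diagonal, whose law is invariant under finite permutations of the indices. Given $S$, let $(z_l)$ and $(g_l)$ be centered Gaussian with covariances $\lambda S_{l,l'}$ and $\lambda S^2_{l,l'}/2$, and set
\[
U(S):=\lim_{n\to\infty}\frac1n\sum_{l\le n}e^{\ell_\lambda(z_l)},\qquad
V(S):=\lim_{n\to\infty}\frac1n\sum_{l\le n}e^{g_l-\lambda/4}.
\]
By exchangeability the limits exist in $L^2$, with error $O(n^{-1/2})$ uniformly over arrays. By Jensen's inequality the averages have uniformly bounded negative moments. Hence the expectations of $U(S)^\alpha$, $V(S)^\alpha$, $\log U(S)$ and $\log V(S)$ are bounded and continuous in the law of $S$. If $S$ is the overlap matrix of the replicas under $\nu$, with its diagonal raised to $1$, then the two ratios in~\eqref{increment} are $\E U(S)^\alpha$ and $\E V(S)^\alpha$. Indeed, raising the diagonal adds independent Gaussian variables to $z_l$ and $g_l$, and these are integrated out by the law of large numbers.

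\medskip\noindent\emph{The Ghirlanda--Guerra identities.} Let $c_p=N^{1/4}2^{-p}$. For a bounded function $G$ of $n$ replicas, integration by parts gives
\begin{equation}\label{ibp}
\nu\big(Gg_p(\vx^{(1)})\big)=c_pt_p\,\nu\Big(G\Big[\sum_{l=1}^nR_{1,l}^p-(n-\alpha)R_{1,n+1}^p\Big]\Big).
\end{equation}
So the first derivative of $\log\E Z^\alpha$ in $t_p$ is $O(c_p^2)$. Since $\alpha\ge\alpha^2$, its second derivative is at least $\alpha^2c_p^2\Var_\nu(g_p)$. It follows that $\E_t\Var_\nu(g_p)\le K$. The same reasoning with $t_0$ gives $\E_t\Var_\nu(R_{1,1})\le KN^{-1/2}$. Now subtract from~\eqref{ibp} its version for $G=1$, $n=1$, multiplied by $\nu(G)$, and divide by $c_pt_p$. We find that
\begin{equation}\label{GGalpha}
(n-\alpha)\,\nu\big(G\,h(R_{1,n+1})\big)=(1-\alpha)\,\nu(G)\,\nu\big(h(R_{1,2})\big)+\sum_{l=2}^n\nu\big(G\,h(R_{1,l})\big)
\end{equation}
holds for $h(R)=R^p$, up to an error which tends to $0$ in $L^1(\rmd t)$.

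Let $\Delta_N(t)$ be a weighted sum of the absolute errors over all $n$, $p$ and monomials $G$ in the off-diagonal overlaps, with positive weights small enough that $\delta_N:=N^{-1}+\E_t\Delta_N\to0$. Choose a value of $t$ at which $a_{N+1}-a_N+\Delta_N/\sqrt{\delta_N}$ is at most its mean. The increments are bounded, so for this choice $\Delta_N\to0$ and $a_{N+1}-a_N\le\E_t(a_{N+1}-a_N)+o(1)$. Passing to a subsequence, we obtain an array $R$ whose law satisfies~\eqref{GGalpha} exactly, for all bounded measurable $G$ and $h$, and
\begin{equation}\label{ASS}
\liminf\frac1N\log\E L^\alpha\ge\log\E U(R)^\alpha-\log\E V(R)^\alpha .
\end{equation}

\medskip\noindent\emph{Identification of the array.} First, $R_{1,2}\ge0$. Indeed, let $b_n$ be the probability that all overlaps among $n$ replicas are at most $-\epsilon$. By~\eqref{GGalpha} and a union bound,
\[
b_{n+1}\ge b_n\Big(1-\frac{n(1-\alpha)(1-b_2)}{n-\alpha}\Big)\ge b_nb_2 .
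\]
Positive semidefiniteness forces $b_n=0$ for large $n$, so $b_2=0$. Let $\mu$ be the law of $R_{1,2}$.

Partition $\mathbb N$ by sampling from Poisson--Dirichlet weights $(v_j)$ of parameter $\alpha$, that is, from a cascade with one level. Define an array $S$ by placing independent copies of $R$ on the blocks and zeros between blocks. Then $S_{1,2}$ has law $\alpha\delta_0+(1-\alpha)\mu$. Also $U(S)=\sum_jv_jU_j$, where the $U_j$ are independent copies of $U(R)$. Hence $\alpha\E\log U(S)=\log\E U(R)^\alpha$, and likewise for $V$.

Given the partition of $\{1,\dots,n\}$, the index $n+1$ joins a block of size $n'$ with probability $(n'-\alpha)/n$~\cite[Section~3.2]{Pit06}. Applying~\eqref{GGalpha} inside the block of the index $1$ gives
\[
n\E\big[G\,h(S_{1,n+1})\big]=\E G\;\E h(S_{1,2})+\sum_{l=2}^n\E\big[G\,h(S_{1,l})\big]
\]
when $h(0)=0$, and hence for all bounded $h$. These are the usual Ghirlanda--Guerra identities. We now invoke Panchenko's theorem~\cite{Pan13a}, \cite[Chapter~2]{Pan13b}: an array satisfying them is determined in law by the law of $S_{1,2}$, and it is the limit in law of the arrays sampled from any sequence of cascades whose overlap laws converge to that of $S_{1,2}$. We take the cascades associated with finitely supported measures $\mu_j\to\mu$, whose overlap laws are $\alpha\delta_0+(1-\alpha)\mu_j$. By continuity and~\eqref{cascade}, the right side of~\eqref{ASS} equals $\alpha\lim_j\cP(\zeta_{\alpha,\mu_j})$.
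\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tangent}]
We follow the control argument of~\cite{AC15,JT16}. Let $X$ and $M$ be associated with $\zeta$, and put $X'_p=\lambda\int_0^p\zeta'M\,\rmd s+\sqrt\lambda B_p$. It\^o's formula for $u_{\zeta'}(p,X_p')$ gives
\[
\E\ell_\lambda(X_1')-u_{\zeta'}(0,0)=\lambda\E\int_0^1\zeta'\Big(M\,\partial_yu_{\zeta'}-\frac12(\partial_yu_{\zeta'})^2\Big)\rmd p\le\frac\lambda2\int_0^1\zeta'\,\Gamma_\zeta\,\rmd p,
\]
with equality if $\zeta'=\zeta$. The function $\ell_\lambda$ is convex, and $M$ is a martingale with $M_1=\ell_\lambda'(X_1)$. Therefore
\[
\E\ell_\lambda(X_1')-\E\ell_\lambda(X_1)\ge\E\big[M_1(X_1'-X_1)\big]=\lambda\int_0^1(\zeta'-\zeta)\Gamma_\zeta\,\rmd p .
\]
The two displays yield $u_{\zeta'}(0,0)-u_\zeta(0,0)\ge\frac\lambda2\int(\zeta'-\zeta)\Gamma_\zeta\,\rmd p$, which is the first inequality.

Let $\epsilon=\|\zeta'-\zeta\|_{L^1}$. The same argument, started from any point $(p,y)$, shows that $|u_\zeta-u_{\zeta'}|\le\lambda\epsilon/2$. From~\eqref{ito}, started at $(p,y)$, we get $0\le\partial_y^2u_\zeta(p,y)\le\E\ell_\lambda''(X_1)+c\E M_1^2\le1+c$, and likewise for $\zeta'$. By Taylor's formula, these bounds imply $|\partial_yu_\zeta-\partial_yu_{\zeta'}|\le K\sqrt\epsilon$. Gr\"onwall's lemma, applied to the diffusions associated with $\zeta$ and $\zeta'$, then gives $|\Gamma_\zeta-\Gamma_{\zeta'}|\le K\sqrt\epsilon$. The second inequality now follows from the first with $\zeta$ and $\zeta'$ exchanged.
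\end{proof}

\section{Proof of Theorem~\ref{thm:tails}}

The range $f_0<f<\phi_\RS$ follows quickly from Theorem~\ref{thm:renyi}. For $0<\alpha<1$ let
\[
\varphi(\alpha):=\lim_{N\to\infty}\frac1N\log\E L^\alpha=(\alpha-1)\phi_\alpha=\inf_\mu\alpha\cP(\zeta_{\alpha,\mu}).
\]
This function is convex. By Lemma~\ref{lem:tangent}, each function in the infimum has second differences of step $h$ at most $Kh^{3/2}$, with $K$ independent of $\mu$. The infimum inherits this bound, so $\varphi$ is continuously differentiable. Gaussian concentration gives $0\le\frac1\alpha\log\E L^\alpha-\E\log L\le\alpha\lambda N/4$. Hence $f_0$ exists and equals $\varphi'(0+)$. Also $\varphi'(1-)=\lim_{\alpha\uparrow1}\phi_\alpha=\phi_\RS$.

Every $f\in(f_0,\phi_\RS)$ is thus of the form $\varphi'(\alpha)$, and then $f+I(f)=\alpha f-\varphi(\alpha)$. Markov's inequality gives the two upper bounds. It also shows that $\frac1N\log L\to f$ in probability under the measure proportional to $L^\alpha\P_0$. Consequently, for every $\delta>0$,
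\[
\P_0\big(|\log L-Nf|\le\delta N\big)\ge e^{-N(f+I(f)+\delta)-o(N)} .
\]
The two lower bounds follow, since $\rmd\P_\lambda=L\,\rmd\P_0$ and $I$ is continuous on this range.

From now on $f>\phi_\RS$. Since $\P_\lambda(\log L\ge Nf)\ge e^{Nf}\P_0(\log L\ge Nf)$, it suffices to prove the upper bound under $\P_\lambda$ and the lower bound under $\P_0$. We write
\begin{equation}\label{J}
J:=f+I(f)=\min_{q\in[0,1]}J_q,\qquad J_q:=\sup_{\alpha\ge1}\big(\alpha f-\Lambda(\alpha,q)\big).
\end{equation}
The prior charges $[\frac34,1]$ or its mirror image. Restricting to that set and using Jensen's inequality gives $\Lambda(\alpha,q)\ge\alpha^2\lambda q/32-K\alpha$. For $q>0$ the supremum in $J_q$ is therefore finite and attained, while $J_0=\infty$. The minimum is attained because $q\mapsto J_q$ is lower semicontinuous. As a function of $f$, the quantity $J$ is nondecreasing and is an infimum of continuous functions, so it is right-continuous.

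\subsection{The upper bound}

Let $\eta>0$. The open sets $\{q:(\alpha-1)(f-F_\alpha(q))>I(f)-\eta\}$, $\alpha>1$, cover $[0,1]$. By compactness we can choose for each $q$ such an order $\alpha_q$, with $\bar\alpha:=\sup_q\alpha_q<\infty$. For $k\ge\bar\alpha$, Proposition~\ref{prop:FP} gives
\[
\P_\lambda(\log L\ge Nf)\le\sum_qe^{-N(\alpha_q-1)f}\E\big[L^{\alpha_q}\mathbf 1_{\cA_q}\big]
\le(k+1)e^{K_k}\,e^{-N(I(f)-\eta-3\lambda\bar\alpha^2/k^2)} .
\]
We let $N\to\infty$, then $k\to\infty$, and finally $\eta\to0$.

\subsection{The lower bound}

Fix a minimizer $q\in(0,1]$ in~\eqref{J} and a corresponding maximizer $\alpha$. Since $\partial_\alpha\Lambda(1,q)=F_1(q)<f$, we have $\alpha>1$ and $\partial_\alpha\Lambda(\alpha,q)=f$. Let $u,X,M,\Gamma,A$ be associated with $\zeta_{\alpha,\delta_q}$. The optimality of $q$ is used only through the following fact.

\begin{lemma}\label{lem:opt}
We have $A(p)\le A(q)$ for all $p\in[0,1]$, and $\Gamma(q)=q$.
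\end{lemma}

Put $r=\lambda q$ and $\ell=\ell_r$, and let $[a,b]$ be the convex hull of the support of $P$. For $m\in(a,b)$ let $y(m)$ solve $\ell'(y)=m$, and define
\[
\rmd P_m(x):=e^{y(m)x-rx^2/2-\ell(y(m))}\rmd P(x),\qquad\ell^*(m):=m\,y(m)-\ell(y(m)).
\]
The measure $P_m$ has mean $m$. With $P_a=\delta_a$ and $P_b=\delta_b$, it is weakly continuous in $m\in[a,b]$. Let $\pi$ be the law of $M_q=\ell'(X_q)$. Here $X_q$ has density proportional to $e^{\alpha\ell}$ with respect to $\mathcal N(0,r)$, and $\int m^2\rmd\pi=\Gamma(q)=q$. Let $\cM_\delta$ be the set of $\vm\in[a,b]^N$ whose empirical measure is within $\delta$ of $\pi$ in the Wasserstein distance $W_1$. Our TAP free entropy is
\[
T(\vm):=H(\vm)-\sum_{i=1}^N\ell^*(m_i)+\frac{\lambda Nq^2}4 .
\]
The first proposition below uses Lemma~\ref{lem:opt} for $p\le q$, and the second uses it for $p\ge q$.

\begin{proposition}[Large values of $T$]\label{prop:large}
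For every $\delta>0$ there is a finite set $\cD\subset(a,b)$ such that
\[
\liminf_{N\to\infty}\frac1N\log\P_0\Big(\max_{\vm\in\cD^N\cap\cM_\delta}T(\vm)\ge N(f-\delta)\Big)\ge-J-\delta .
\]
\end{proposition}

\begin{proposition}[Uniform TAP bound]\label{prop:TAP}
For every $\eta\in(0,\frac12)$ there is $\delta\in(0,\eta)$ with the following property. For every finite $\cD\subset(a,b)$ and all large $N$, with $\P_0$-probability at least $1-e^{-(J+1)N}$,
\[
\log L\ge\max_{\vm\in\cD^N\cap\cM_\delta}T(\vm)-K\eta N,
\]
where $K$ depends only on $\lambda$.
\end{proposition}

Together they give $\liminf\frac1N\log\P_0(\log L\ge Nf')\ge-f-I(f)$ for every $f'<f$. Letting $f$ decrease to a given $f'>\phi_\RS$ and using right-continuity completes the proof of Theorem~\ref{thm:tails}.

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $n>\alpha+1$ be an integer, and let $\rho_n$ be the image of $(e^{-rx^2/2}\rmd P(x))^{\otimes n}$ under the empirical mean. Thus $\int e^{nym}\rmd\rho_n(m)=e^{n\ell(y)}$. For a bounded function $g$ on $[a,b]$, define
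\[
\Theta_g:=\frac{\lambda Nq^2}4+\frac1n\log\int\exp\Big(nH(\vm)-\frac{n^2\lambda N}4\Big(\frac{\|\vm\|^2}N-q\Big)^2+n\sum_ig(m_i)\Big)\rmd\rho_n^{\otimes N}(\vm),
\]
and let $\Theta=\Theta_0$. Up to a deterministic factor, $e^{n\Theta}$ is the likelihood ratio of a spiked Wigner model with signal-to-noise ratio $n^2\lambda$ and prior proportional to $e^{n^2rm^2/2}\rmd\rho_n(m)$. We mark the objects of this auxiliary model with a tilde. Write $\Lambda_*=\Lambda(\alpha,q)=\alpha f-J$. In this proof, the constants $K$ and $c>0$ do not depend on $n$, $g$, or the parameter $\epsilon$ introduced below.

\medskip\noindent\emph{A lower bound on one moment.} The moment $\E e^{\alpha\Theta}$ has order $\gamma=\alpha/n<1$ in the auxiliary model, so Proposition~\ref{prop:cavity} applies to it. We show that $\delta_q$ is almost optimal there. Consider $\tilde u$ associated with $\zeta_{\gamma,\delta_q}$. For $p\le q$ we have $\tilde u(p,ny)=nu(p,y)+\text{const}$, because this holds at $p=q$ and both sides solve the same equation. Hence $\tilde X_p=nX_p$ and $\tilde\Gamma(p)=\Gamma(p)$. By Lemma~\ref{lem:opt},
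\[
\tilde A(p)-\tilde A(q)=n^2\big(A(p)-A(q)\big)\le0\qquad(p\le q).
\]
For $p\ge q$ we have $\zeta_{\gamma,\delta_q}=1$, so by~\eqref{ito} the process $\big((\partial_y\tilde u)^2+\partial_y^2\tilde u\big)(p,\tilde X_p)$ is a martingale. Its mean at $p=q$ is $q+\E\ell''(X_q)/n$. Thus $\tilde\Gamma(p)\le q+1/n$, and
\[
\tilde A(p)-\tilde A(q)\le\frac{n^2\lambda}2\int_q^p\Big(q+\frac1n-s\Big)\rmd s\le\frac\lambda4\qquad(p\ge q).
\]
Lemma~\ref{lem:tangent} now shows that, for every $\mu$,
\[
\tilde\cP(\zeta_{\gamma,\mu})-\tilde\cP(\zeta_{\gamma,\delta_q})\ge(\gamma-1)\Big(\int\tilde A\,\rmd\mu-\tilde A(q)\Big)\ge-\frac\lambda4 .
\]
We evaluate $\tilde\cP(\zeta_{\gamma,\delta_q})$ and restore the deterministic factor. Proposition~\ref{prop:cavity} becomes
\begin{equation}\label{m1}
\liminf_{N\to\infty}\frac1N\log\E e^{\alpha\Theta}\ge\Lambda_*-\frac{\alpha\lambda}{4n}.
\end{equation}

\medskip\noindent\emph{Upper bounds on nearby moments.} For $0<\alpha'<n$, inequality~\eqref{guerra} with signal-to-noise ratio $n^2\lambda$ and exponent $\alpha'/n$ gives
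\[
\frac1N\log\E e^{\alpha'\Theta_g}\le\log\E\Big(\int e^{n(\sqrt rzm+g(m))}\rmd\rho_n(m)\Big)^{\alpha'/n}-\frac{\alpha'(\alpha'-1)\lambda q^2}4 .
\]
With $g=0$ and $|t|\le1$, this reads
\begin{equation}\label{m2}
\frac1N\log\E e^{(\alpha+t)\Theta}\le\Lambda(\alpha+t,q)\le\Lambda_*+tf+Kt^2 .
\end{equation}
Now let $g$ be $1$-Lipschitz with $\int g\,\rmd\pi=0$. The measure $e^{n(ym-\ell(y))}\rmd\rho_n(m)$ is the law of the average of $n$ independent variables in $[-1,1]$ with mean $\ell'(y)$. By Hoeffding's lemma,
\[
\int e^{n(ym+tg(m))}\rmd\rho_n(m)\le2\exp\big(n\ell(y)+ntg(\ell'(y))+nt^2/2\big).
\]
Using the definition of $\pi$ and Hoeffding's lemma once more, we get
\begin{equation}\label{m3}
\frac1N\log\E e^{\alpha\Theta_{tg}}\le\Lambda_*+Kt^2+\frac Kn .
\end{equation}

\medskip\noindent\emph{Localization.} Fix a small $\epsilon>0$. Define $\Theta^{\rm in}$ and $\Theta^{\rm out}$ by restricting the integral in $\Theta$ to $\cM_\epsilon$ and to its complement. By Kantorovich duality and the Arzel\`a--Ascoli theorem, there is a finite family of functions $g$ as above such that each $\vm\notin\cM_\epsilon$ has $\sum_ig(m_i)>\epsilon N/2$ for one of them. The power $\gamma$ is subadditive, so for $t>0$,
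\[
e^{\alpha\Theta}\le e^{\alpha\Theta^{\rm in}}+e^{\alpha\Theta^{\rm out}},\qquad
e^{\alpha\Theta^{\rm out}}\le e^{-\alpha t\epsilon N/2}\sum_ge^{\alpha\Theta_{tg}} .
\]
Take $t$ to be a small multiple of $\epsilon$. By~\eqref{m3}, $\E e^{\alpha\Theta^{\rm out}}\le e^{N(\Lambda_*-c\epsilon^2+K/n)+o(N)}$. Since $\Theta^{\rm in}\le\Theta$, the bound~\eqref{m2} with $\pm t$ gives
\[
\E\big[e^{\alpha\Theta^{\rm in}}\mathbf 1\{|\Theta^{\rm in}-Nf|>\epsilon N\}\big]\le2e^{N(\Lambda_*-c\epsilon^2)} .
\]
For large $n$, both quantities are negligible compared with~\eqref{m1}. The moment is therefore carried by $\Theta^{\rm in}$ on the event $|\Theta^{\rm in}-Nf|\le\epsilon N$, and
\begin{equation}\label{event}
\liminf_{N\to\infty}\frac1N\log\P_0\big(\Theta^{\rm in}\ge N(f-\epsilon)\big)\ge\Lambda_*-\frac Kn-\alpha(f+\epsilon)=-J-\alpha\epsilon-\frac Kn .
\end{equation}

\medskip\noindent\emph{Rounding.} Choose a finite $\cD\subset(a,b)$, independent of $n$, and a measurable map $m\mapsto\hat m$ from $[a,b]$ to $\cD$, such that $|m-\hat m|\le\epsilon$ and $\hat m$ lies between $\ell'(0)$ and $m$. Then $y(\hat m)(m-\hat m)\ge0$. So the points rounded to a given $\hat m$ have $\rho_n$-measure at most
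\[
\int e^{ny(\hat m)(m-\hat m)}\rmd\rho_n(m)=e^{-n\ell^*(\hat m)} .
\]
For a suitable $K$ we have $\|\mY\|_{\rm op}\le K\sqrt N$ outside an event of probability $e^{-(J+2)N}$. When this bound holds, $|H(\vm)-H(\hat\vm)|\le K\epsilon N$, and hence
\[
\Theta^{\rm in}\le\max_{\vm\in\cD^N\cap\cM_{2\epsilon}}T(\vm)+K\epsilon N+\frac{N\log|\cD|}n .
\]
We combine this with~\eqref{event}, taking $\epsilon$ small and then $n$ large.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:TAP}]
We use the Gibbs variational principle. The trial measure is the posterior of a second planted model, whose spike represents the fluctuation of a configuration around $\vm$.

\medskip\noindent\emph{The fluctuation cannot be estimated.} Let $\bar P_m$ be the law of $x-m$ for $x\sim P_m$, and let $\psi_m$ be its function $\psi$. In the scalar Gaussian channel of signal-to-noise ratio $t$, the second moment of the posterior mean is $2\psi_m'(t)$, and the second moment of the posterior variance is $2\psi_m''(t)$~\cite{GWSV11}. As $\psi_m(0)=\psi_m'(0)=0$, the function $\psi_m(t)/t^2$ extends continuously to $(m,t)\in[a,b]\times[0,4\lambda]$.

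Let $\Psi=\int\psi_m\,\rmd\pi(m)$. For $p\ge q$ we have $u(p,\cdot)=\ell_{\lambda p}$. Given $X_q$, the process $X_{q+p}-X_q$ therefore has the law of $\lambda px+\sqrt\lambda B_p$ with $x\sim P_{M_q}$, and $M_{q+p}$ is the posterior mean of $x$. Thus, for $0\le p\le1-q$,
\[
2\Psi'(\lambda p)=\E(M_{q+p}-M_q)^2=\Gamma(q+p)-q,\qquad
\Psi(\lambda p)-\frac{\lambda p^2}4=A(q+p)-A(q)\le0 .
\]
For $p>1-q$ the function $\Psi(\lambda p)-\lambda p^2/4$ decreases, because $2\Psi'\le\int(1-m^2)\rmd\pi=1-q$. Hence $\Psi(t)\le t^2/(4\lambda)$ for all $t\ge0$.

Put $\lambda_1=(1-\eta)\lambda$ and $\lambda_2=(1-2\eta)\lambda$. By the continuity noted above, we can choose $\delta\in(0,\eta)$ such that
\[
\frac1N\sum_{i=1}^N\psi_{m_i}(t)\le\frac{t^2}{4\lambda_1}\qquad\text{for all }\vm\in\cM_\delta\text{ and }t\in[0,4\lambda].
\]
Fix $\vm\in\cD^N\cap\cM_\delta$. All estimates below are uniform in $\vm$. Consider the spiked Wigner model with spike $\vd^*\sim\bar P:=\bigotimes_i\bar P_{m_i}$. By~\eqref{KLbound}, its divergence from $\P_0$ at signal-to-noise ratio $\lambda_1$ is $o(N)$. The derivative of this divergence in the signal-to-noise ratio is $\frac N4\E\langle R_{1,2}^2\rangle$, and it is nondecreasing because the minimum mean squared error is nonincreasing. Hence $\E\langle R_{1,2}^2\rangle=o(1)$ at signal-to-noise ratio $\lambda_2$.

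\medskip\noindent\emph{Good trial measures.} Let $\mY'=\sqrt{\lambda_2/N}\,\vd^*\vd^{*\top}+\bm W$. Write $Q$ for the posterior of the spike given $\mY'$, and $\langle\cdot\rangle'$ for the average over $\vd\sim Q$. Let $H'(\vd)=\frac12\sqrt{\lambda/N}\,\vd^\top\mY'\vd$. Put $v=\E\|\vd^*\|^2/N\le1$ and $\tau=v+\|\vm\|^2/N$. With probability at least $1/2$, the following hold with deterministic error terms:
\begin{gather}
\|\langle\vd\vd^\top\rangle'\|_F=o(N),\qquad\|\langle\vd\rangle'\|=o(\sqrt N),\label{g1}\\
\big\langle\big|\|\vm+\vd\|^2-N\tau\big|\big\rangle'=o(N),\qquad\sum_iy(m_i)\langle d_i\rangle'=o(N),\label{g2}\\
\langle H'(\vd)\rangle'\ge\frac{\lambda_2Nv^2}2-o(N),\qquad D_\KL(Q,\bar P)\le\frac{\lambda_2Nv^2}4+o(N).\label{g3}
\end{gather}
Indeed, \eqref{g1} follows from $\E\langle R_{1,2}^2\rangle'=o(1)$ and Markov's inequality. By Bayes' rule, $(\vd,\mY')$ has the law of $(\vd^*,\mY')$. The law of large numbers for $\vd^*$ then gives~\eqref{g2}. It also gives $\langle H'(\vd)\rangle'=\sqrt{\lambda\lambda_2}\,Nv^2/2+o(N)$ and $\langle\|\vd\|^4\rangle'=N^2v^2+o(N^2)$. Finally,
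\[
D_\KL(Q,\bar P)=\Big\langle\sqrt{\lambda_2/\lambda}\,H'(\vd)-\frac{\lambda_2}{4N}\|\vd\|^4\Big\rangle'-\log\bar L,
\]
where $\bar L$ is the likelihood ratio of this model. Under the planted law, $\log\bar L\le-\sqrt N$ has probability at most $e^{-\sqrt N}$. This proves~\eqref{g3}.

Let $\mathcal G_{\vm}$ be the set of matrices $\mY'$ satisfying \eqref{g1}--\eqref{g3}. The law of $\mY'$ gives it mass at least $1/2$ and has divergence $o(N)$ from $\P_0$. By data processing, $\P_0(\mathcal G_{\vm})\ge e^{-o(N)}$. We now use Gaussian isoperimetry and a union bound over at most $|\cD|^N$ vectors. They provide a constant $K'$, depending on $\cD$ and $J$, such that the following event has $\P_0$-probability at least $1-e^{-(J+1)N}$:
\[
\|\mY\|_{\rm op}\le K'\sqrt N,\quad\text{and for each $\vm$ there is }\mY'\in\mathcal G_{\vm}\text{ with }\|\mY-\mY'\|_F\le K'\sqrt N .
\]

\medskip\noindent\emph{The variational bound.} On this event, fix $\vm$ and such a matrix $\mY'$. By~\eqref{g1},
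\begin{align*}
\langle H(\vm+\vd)\rangle'&=H(\vm)+\langle H'(\vd)\rangle'+\sqrt{\frac\lambda N}\Big(\vm^\top\mY\langle\vd\rangle'+\frac12\operatorname{tr}\big[(\mY-\mY')\langle\vd\vd^\top\rangle'\big]\Big)\\
&=H(\vm)+\langle H'(\vd)\rangle'+o(N).
\end{align*}
At the point $\vx=\vm+\vd$, the log-density of $\bigotimes_iP_{m_i}$ with respect to $P^{\otimes N}$ is
\[
\sum_i\ell^*(m_i)+\sum_iy(m_i)d_i-\frac r2\|\vm+\vd\|^2 .
\]
Take the law of $\vm+\vd$, with $\vd\sim Q$, as a trial measure in~\eqref{L}. Using~\eqref{g2} and~\eqref{g3}, we obtain
\begin{align*}
\log L&\ge H(\vm)-\sum_i\ell^*(m_i)+N\Big(\frac{\lambda_2v^2}4-\frac{\lambda\tau^2}4+\frac{\lambda q\tau}2\Big)-o(N)\\
&=T(\vm)+\frac N4\big(\lambda_2v^2-\lambda(\tau-q)^2\big)-o(N).
\end{align*}
Since $\vm\in\cM_\delta$, we have $|\tau-q-v|\le2\delta\le2\eta$. The last line is therefore at least $T(\vm)-K\eta N$ for large $N$.
\end{proof}

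\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Recall that $\cP(\zeta_{\alpha',\delta_p})=\Lambda(\alpha',p)/\alpha'$. By Lemma~\ref{lem:tangent}, for all $\alpha'\ge1$ and $p\in[0,1]$,
\[
\frac{\Lambda(\alpha',p)}{\alpha'}\ge\frac{\Lambda(\alpha,q)}\alpha+(\alpha'-1)A(p)-(\alpha-1)A(q).
\]
For $p=q$ the two sides touch at $\alpha'=\alpha$, so their derivatives in $\alpha'$ agree there. As $\partial_\alpha\Lambda(\alpha,q)=f$ and $\Lambda(\alpha,q)=\alpha f-J$, this gives $A(q)=J/\alpha^2>0$. The inequality can then be rearranged as
\[
\alpha'f-\Lambda(\alpha',p)\le J-\frac{J(\alpha'-\alpha)^2}{\alpha^2}-\alpha'(\alpha'-1)\big(A(p)-A(q)\big).
\]
Suppose that $A(p)>A(q)$. Since $\alpha>1$, the supremum of the right side over $\alpha'\ge1$ is then strictly less than $J$. So $J_p<J$, which contradicts~\eqref{J}. Hence $q$ maximizes $A$. If $q<1$, then $A'(q)=0$, that is, $\Gamma(q)=q$. If $q=1$, then $A'(1)\ge0$ and $\Gamma\le1$ give the same conclusion.
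\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:jump}]
For $\alpha<1$ we have $0\le\phi_\alpha\le\phi_\RS=0$. Thus $f_0=0$, and Gaussian concentration settles the case $f<0$.

For $f>0$, by~\eqref{J} it suffices to show that $\inf_{\alpha\ge1}\Lambda(\alpha,q)\le-c$ for some $c>0$ and all $q\in(0,1]$. Since $\lambda<\lambda_c$, there is $\lambda'>\lambda$ with $\psi(r)\le r^2/(4\lambda')$ for all $r\in[0,\lambda']$. Expanding at $r=0$ shows that $P$ is centered and that its variance $v$ satisfies $\lambda v^2<1$.

Take $\alpha=t/q$ with $0<t<1/\lambda$, and let $q\to0$. Then $\alpha\ell_{\lambda q}(\sqrt{\lambda q}z)\to\lambda tv(z^2-1)/2$, and this variable is at most $\lambda tz^2/2$ by Hoeffding's lemma. By dominated convergence,
\[
\Lambda(t/q,q)\to-\frac{\lambda tv}2-\frac12\log(1-\lambda tv)-\frac{\lambda t^2}4=\frac{\lambda t^2}4(\lambda v^2-1)+O(t^3).
\]
The limit is negative for small $t$, which handles all $q$ below some $\bar q>0$. For $q\ge\bar q$ we have $F_1(q)\le-\frac{\lambda\bar q^2}4(1-\lambda/\lambda')$. Since $F_\alpha\to F_1$ uniformly, a fixed $\alpha$ slightly larger than $1$ handles these values of $q$.
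\end{proof}

\begin{small}
\begin{thebibliography}{PWBM18}

\bibitem[AC15]{AC15} A.~Auffinger and W.-K.~Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.}, 335, 2015.

\bibitem[ASS03]{ASS03} M.~Aizenman, R.~Sims, and S.~Starr. Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Phys. Rev. B}, 68, 2003.

\bibitem[BDM$^+$16]{BDM16} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur, and L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. In \emph{NIPS}, 2016.

\bibitem[CGK$^+$26]{CGK26} H.-B.~Chen, A.~Guionnet, J.~Ko, B.~Lacroix-A-Chez-Toine, and J.-C.~Mourrat. One-sided large deviations for the ground-state energy of spin glasses. Preprint, 2026.

\bibitem[Che23]{Che23} H.-B.~Chen. On the self-overlap in vector spin glasses. Preprint, 2023.

\bibitem[CPS23]{CPS23} W.-K.~Chen, D.~Panchenko, and E.~Subag. Generalized TAP free energy. \emph{Comm. Pure Appl. Math.}, 76, 2023.

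\bibitem[DAM17]{DAM17} Y.~Deshpande, E.~Abbe, and A.~Montanari. Asymptotic mutual information for the balanced binary stochastic block model. \emph{Inf. Inference}, 6, 2017.

\bibitem[EK18]{EK18} A.~El Alaoui and F.~Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. arXiv:1801.01593, 2018.

\bibitem[EKJ17]{EKJ17} A.~El Alaoui, F.~Krzakala, and M.~I.~Jordan. Finite size corrections and likelihood ratio fluctuations in the spiked Wigner model. arXiv:1710.02903, 2017.

\bibitem[FP95]{FP95} S.~Franz and G.~Parisi. Recipes for metastable states in spin glasses. \emph{J. Physique I}, 5, 1995.

\bibitem[Gue03]{Gue03} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.}, 233, 2003.

\bibitem[GWSV11]{GWSV11} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u. Estimation in Gaussian noise: Properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory}, 57, 2011.

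\bibitem[JT16]{JT16} A.~Jagannath and I.~Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.}, 144, 2016.

\bibitem[Kah85]{Kah85} J.-P.~Kahane. Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}, 9, 1985.

\bibitem[KXZ16]{KXZ16} F.~Krzakala, J.~Xu, and L.~Zdeborov\'a. Mutual information in rank-one matrix estimation. In \emph{IEEE Information Theory Workshop}, 2016.

\bibitem[LKZ15]{LKZ15} T.~Lesieur, F.~Krzakala, and L.~Zdeborov\'a. Phase transitions in sparse PCA. In \emph{IEEE ISIT}, 2015.

\bibitem[LM19]{LM19} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields}, 173, 2019.

\bibitem[Pan07]{Pan07} D.~Panchenko. Exponential control of overlap in the replica method for $p$-spin Sherrington--Kirkpatrick model. arXiv:math-ph/0701074, 2007.

\bibitem[Pan13a]{Pan13a} D.~Panchenko. The Parisi ultrametricity conjecture. \emph{Ann. of Math.}, 177, 2013.

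\bibitem[Pan13b]{Pan13b} D.~Panchenko. \emph{The Sherrington--Kirkpatrick Model}. Springer, 2013.

\bibitem[Pan18]{Pan18} D.~Panchenko. Free energy in the mixed $p$-spin models with vector spins. \emph{Ann. Probab.}, 46, 2018.

\bibitem[Pei26]{Pei26} Y.~R.~Pei. Upper deviations of the Sherrington--Kirkpatrick free energy: the fifth-order law and the onset of constrained Parisi measures. arXiv:2610.06480, 2026.

\bibitem[Pit06]{Pit06} J.~Pitman. \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875, Springer, 2006.

\bibitem[PR08]{PR08} G.~Parisi and T.~Rizzo. Large deviations in the free energy of mean-field spin glasses. \emph{Phys. Rev. Lett.}, 101, 2008.

\bibitem[PWBM18]{PWBM18} A.~Perry, A.~S.~Wein, A.~S.~Bandeira, and A.~Moitra. Optimality and sub-optimality of PCA~I: Spiked random matrix models. \emph{Ann. Statist.}, 46, 2018.

\bibitem[Sub18]{Sub18} E.~Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

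\bibitem[Tal07]{Tal07} M.~Talagrand. Large deviations, Guerra's and A.S.S. schemes, and the Parisi hypothesis. \emph{J. Stat. Phys.}, 126, 2007.

\end{thebibliography}
\end{small}

\end{document}
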